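\documentclass[11pt]{article}

\usepackage{enumitem}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Lower Bounds for Local Distributed Mechanisms\\ with Small Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A distributed mechanism has to compute payments as well as an allocation. Hirvonen and Ranjbaran showed that in the LOCAL model a monotone algorithm gets its payments at no extra cost in rounds. They asked what happens in the CONGEST model, in particular for the greedy dominating set algorithm.

We show that the critical prices of this algorithm require $\Omega(n/\log^2 n)$ rounds on graphs of maximum degree $3$ with weights at most $O(\log n)$. The allocation takes $O(\log n)$ rounds there, and $O(n)$ rounds suffice to learn the whole network. The same lower bound holds for their slot assignment mechanism whenever the second best slot is better than the third.

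We then give a natural problem for which changing the algorithm does not help: minimum-weight distance-$k$ dominating set, for any fixed $k\ge 3$ and polynomially large weights. Consider any mechanism that is truthful for every outcome of its random bits, is individually rational, and pays only the selected agents. If it computes an $\alpha$-approximation with $\alpha\le n^{1/6}$, then it needs $\Omega(n/(\alpha^6\log^4 n))$ rounds. In contrast, a randomised monotone algorithm computes an $O(\log n)$-approximation in $O(\log^3 n)$ rounds. This algorithm becomes an equally fast mechanism if we settle for truthfulness in expectation, or drop either of the other two requirements.
\end{abstract}

\section{Introduction}

The price in a truthful auction is the answer to a hypothetical question. When a buyer procures a service in a second-price auction, the cheapest seller wins and receives the largest amount that it \emph{could have} asked while still winning~\cite{vickrey}. By Myerson's Lemma~\cite{myerson} the same rule, known as the \emph{critical price}, turns every monotone algorithm for selecting a set of agents into a truthful mechanism. An algorithm thus solves one instance, while a mechanism must also know something about $n$ other instances, one for each agent that might have bid differently.

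Hirvonen and Ranjbaran~\cite{HR} introduced \emph{local distributed mechanisms}, in which the agents are the nodes of a network and a fast distributed algorithm computes the allocation and the payments. They observed that in the LOCAL model the hypothetical instances are free, since a node can collect everything that influences its output and try all bids on its own. This gave them mechanisms for independent set, vertex cover, dominating set, and slot assignment. For independent set they also found a way to compute the prices in the CONGEST model, where messages have $O(\log n)$ bits. Their first open question is how far this extends, with the greedy set cover algorithm behind their dominating set mechanism as the test case. Their last one asks for natural problems where truthfulness has a real distributed cost.

In this work we show that with small messages the payments can be exponentially harder than the allocation. The reason is congestion. Each hypothetical instance is easy, but all of them may need different information from behind the same narrow cut.

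\subsection{Our contribution}

Let $\Delta$ denote the maximum degree and $W$ the largest possible weight. We call a mechanism \emph{admissible} if, for every outcome of its random bits, it is truthful, a truthful agent never makes a loss, and only selected agents are paid. Critical prices always give admissible mechanisms. All our lower bounds hold in the trusted model of~\cite{HR}, where agents can lie only about their weights. They allow shared randomness, and they allow every node to know the graph in advance.

We start with the question on the greedy dominating set algorithm and answer it in the negative (Theorem~\ref{thm:greedy}). The allocation takes $O(\Delta^3W+\log^* n)$ rounds. We show that the critical prices take $\Omega(n/\log^2 n)$ rounds already for $\Delta=3$ and $W=O(\log n)$, which is tight up to the factor $\log^2 n$. They take $\Omega(n/\log^4 n)$ rounds already for $W=32$ and $\Delta=O(\log n)$. So a running time of the form $\operatorname{poly}(\Delta,W,\log n)$ is impossible even if one of the two parameters is constant. In Section~\ref{sec:slots} we prove the first of these bounds for the greedy slot assignment mechanism, provided that the second best slot has a higher rate than the third.

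These results concern particular algorithms. Our main result, Theorem~\ref{thm:main}, concerns all of them. In the distance-$k$ dominating set problem every node must have a selected node within $k$ hops. For fixed $k\ge3$, weights up to $W\ge n^2$, and $\alpha\le n^{1/6}$, \emph{every} admissible $\alpha$-approximation mechanism needs $\Omega(n/(\alpha^6\log^4 n))$ rounds. The idea is that the approximation guarantee alone forces the payment of a winner to reveal roughly what it would cost to replace that winner.

In Section~\ref{sec:upper} we show that the whole difficulty lies in the payments. For the same problem we give a randomised monotone $O(\log\Delta)$-approximation algorithm with running time $O(\log^3 n)$, and use it to show that each of the three parts of admissibility is needed in the lower bound. For fixed $k\ge 3$, $W=n^2$, and a ratio of $C\log n$ with $C$ a large constant, the picture is as follows.

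\begin{center}
\begin{tabular}{lll}
\hline
Requirement & Model & Rounds \\
\hline
monotone allocation, no payments & CONGEST & $O(\log^3 n)$ \\
admissible mechanism & LOCAL & $O(\log^3 n)$ \\
\textbf{admissible mechanism} & \textbf{CONGEST} & $\Omega(n/\log^{10} n)$ and $O(n\log^3 n)$ \\
\quad but non-selected agents may be paid & CONGEST & $O(\log^3 n)$ \\
\quad but agents may make a loss & CONGEST & $O(\log^3 n)$ \\
\quad but truthful only in expectation & CONGEST & $O(\log^3 n)$ \\
\hline
\end{tabular}
\end{center}

In terms of solution quality, polylogarithmic time in the CONGEST model allows ratio $O(\log n)$ for algorithms, but no ratio better than $n^{1/6-o(1)}$ for admissible mechanisms. This is a polynomial price of truthfulness for a natural local problem. It is caused by bandwidth, and it does not separate monotone from non-monotone algorithms in the LOCAL model.

\subsection{Open questions}

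\begin{enumerate}
\item \emph{Distances one and two.} For ordinary dominating set we rule out only the greedy allocation. For $k\in\{1,2\}$, is there an admissible $O(\log\Delta)$-approximation mechanism that runs in polylogarithmic time in the CONGEST model?
\item \emph{The right exponent.} For $k\ge3$, what is the best ratio of an admissible mechanism with polylogarithmic running time? We do not know whether the exponent $1/6$ is tight.
\item \emph{Local ratio.} Our results do not cover the vertex cover mechanism of~\cite{HR}, whose order of operations is set by an edge colouring and cannot be controlled through the bids.
\end{enumerate}

\subsection{Related work}

Fadel and Segal~\cite{FS} asked how much communication payments add to an allocation rule. Babaioff, Blumrosen, Naor, and Schapira~\cite{BBNS} showed that for normalised mechanisms the overhead can be linear in the number of players. Dobzinski and Ron~\cite{DR} and Rubinstein et al.~\cite{RSTWZ} showed that it can be exponential. These results are the closest in spirit to ours. They count the total communication needed for a fixed, specially constructed allocation rule or for an exact optimum, and there is no network. Assadi et al.~\cite{AKSW} separate truthful from non-truthful approximation for combinatorial auctions, where agents have many private parameters. In our setting each agent holds one number of $O(\log n)$ bits. It is known that truthfulness in expectation can make payments cheap~\cite{BKS,DR}, and the last row of our table is an instance of this.

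In networks, the Vickrey payments for a shortest path are given by replacement paths~\cite{NR}, for which polynomial CONGEST lower bounds are known~\cite{MR,CCDMNS}. That problem is global, and already the allocation requires diameter time. Hassidim, Mansour, and Vardi~\cite{HMV} study mechanisms in the related model of local computation algorithms. We are not aware of earlier CONGEST lower bounds for the payments of a local problem.

Several of our tools are standard. Bounding the information that crosses a cut goes back to Peleg and Rubinovich~\cite{PR}, and sending a binary index over a logarithmic cut resembles the bit gadget of Abboud, Censor-Hillel, and Khoury~\cite{ACK}. Greedy independent sets evaluate circuits, as in Cook's P-completeness proof~\cite{cook}. The set system in Section~\ref{sec:main} is the design of Nisan and Wigderson~\cite{NW}, and nearly disjoint sets are used similarly in lower bounds for sketching valuations~\cite{BDFKNR}. The allocation rule in Section~\ref{sec:upper} is a weighted version of the set cover algorithm of Grunau, Mitrovi\'c, Rubinfeld, and Vakilian~\cite{GMRV}, combined with neighbourhood size estimation in the style of Cohen~\cite{cohen}. Bar-Yehuda et al.~\cite{BCMPP} already used such estimates to obtain a polylogarithmic-time $O(\log\Delta)$-approximation for distance-$2$ dominating set. What we add in that section is the analysis of incentives.

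\section{Preliminaries}

\subsection{Game theory and mechanism design}

The agents are the nodes of a graph $G=(V,E)$ with $n=|V|$. Except in Section~\ref{sec:slots}, we consider minimisation problems. Agent $v$ has a private cost $w(v)\in\{1,\dots,W\}$ of being selected and submits a bid $b(v)$ from the same set. We assume throughout that $W\le n^{O(1)}$. (The weight $0$ is also allowed in~\cite{HR}; our lower bounds do not need it.) We write $(s,b_{-v})$ for the bid vector obtained from $b$ by changing the bid of $v$ to $s$.

A mechanism determines $x_v(b)\in\{0,1\}$, which indicates whether $v$ is selected, and an amount $p_v(b)$ that is paid \emph{to} $v$. The utility of $v$ is $p_v(b)-w(v)x_v(b)$. A mechanism is \emph{$\lambda$-admissible} if it has the following properties.
\begin{enumerate}[noitemsep]
\item It is \emph{truthful}: for all $b_{-v}$, the bid $w(v)$ maximises the utility of $v$.
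\item It is \emph{individually rational}: $p_v(b)\ge b(v)x_v(b)$ for all $b$ and $v$.
\item If $x_v(b)=0$, then $p_v(b)\le\lambda$.
\end{enumerate}
\emph{Admissible} means $0$-admissible. A randomised mechanism must have these properties for every fixing of its random bits. If truthful bidding only maximises the expected utility, the mechanism is \emph{truthful in expectation}.

An allocation rule is \emph{monotone} if $x_v(s,b_{-v})$ is non-increasing in $s$. The \emph{critical price} $b^*(v)$ is then the largest $s$ with $x_v(s,b_{-v})=1$, or $0$ if there is none. The payments $p_v=b^*(v)x_v$ make a monotone rule admissible~\cite{myerson}. With discrete bids other payment rules may be admissible too. The next lemma shows that all of them reveal what would have happened with a higher bid.

\begin{lemma}\label{lem:reveal}
Fix the random bits of a $\lambda$-admissible mechanism. Let $b(v)=1$ and $1<s\le W$.
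\begin{enumerate}[noitemsep,label=(\alph*)]
\item If $x_v(s,b_{-v})=0$, then $p_v(b)\le s+\lambda$.
\item If $x_v(s,b_{-v})=1$, then $p_v(b)\ge s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x,p$ for the outcome of $v$ at $b$, and $x',p'$ for its outcome at $(s,b_{-v})$. Truthfulness for the costs $s$ and $1$ gives $p'-sx'\ge p-sx$ and $p-x\ge p'-x'$. If $x'=0$, the first inequality gives $p\le p'+sx\le\lambda+s$. If $x'=1$, the sum of the two inequalities gives $(s-1)(x-x')\ge0$, so $x=1$. The second inequality and individual rationality then give $p\ge p'\ge s$.
\end{proof}

\subsection{Local optimisation problems}

Let $N^+(v)$ consist of $v$ and its neighbours. A set $S\subseteq V$ is a \emph{distance-$k$ dominating set} if every node is within distance $k$ of a node of $S$. The case $k=1$ is the usual dominating set. The cost of $S$ is the sum of its bids, and $\OPT$ is the minimum cost. For constant $k$ this is a binary minimisation problem in the sense of~\cite{HR}.

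A mechanism computes an \emph{$\alpha$-approximation} if on every input, with probability at least $2/3$, it selects a feasible set of cost at most $\alpha\cdot\OPT$. By Markov's inequality this includes mechanisms that are always feasible and have expected ratio at most $\alpha/3$.

\subsection{Distributed computing}

We use the synchronous LOCAL and CONGEST models~\cite{peleg}. In one round a node may send a message over each incident edge. Messages are unbounded in the first model and have $O(\log n)$ bits in the second. Nodes have unique identifiers and know $n$, $W$, and their own bids. Running time is the worst-case number of rounds. As in~\cite{HR}, each node must output its own allocation and its own payment.

\begin{lemma}\label{lem:cut}
Fix an $n$-node graph with identifiers and a partition $V=V_A\cup V_B$ with $\kappa$ crossing edges. Let $b^y$, for $y\in\{0,1\}^N$, be bid vectors that agree on $V_A$. Consider a $T$-round CONGEST algorithm with shared randomness. Suppose that for each $i$ there is a function of the outputs in $V_A$ that, on every input $b^y$, equals $y_i$ with probability at least $2/3$. Then $T=\Omega(N/(\kappa\log n))$.
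\end{lemma}

\begin{proof}
Choose $y$ uniformly at random. Let $R$ be all random bits of the algorithm and $M$ the sequence of messages sent from $V_B$ to $V_A$. The entropy of $M$ is $O(T\kappa\log n)$. The pair $(M,R)$ determines the outputs in $V_A$, so Fano's inequality gives $H(y_i\mid M,R)\le H_2(1/3)<0.92$, where $H_2$ is the binary entropy. As $y$ is independent of $R$,
\[
H(M)\ge I(y;M\mid R)\ge N-\sum_i H(y_i\mid M,R)\ge 0.08N. \qedhere
\]
\end{proof}

\section{Critical prices of the greedy dominating set mechanism}\label{sec:greedy}

The \emph{score} of a node $v$ is $b(v)$ divided by the number of uncovered nodes in $N^+(v)$, or $\infty$ if there are none. The greedy algorithm~\cite{chvatal} repeatedly selects a node $v$ of minimum score and covers $N^+(v)$, until all nodes are covered. Ties may be broken by any order that does not depend on the bids.

The mechanism in~\cite[Section~6.2]{HR} selects in parallel all nodes that are minimal within distance two. This gives the same set. Indeed, scores never decrease and a selection affects only the scores within distance two. The sequential algorithm therefore selects such a node before any other node within distance two of it, and moving this selection forward changes no other choice. The allocation takes $O(\Delta^3W+\log^* n)$ rounds~\cite{HR}. This also holds in the CONGEST model, since each step exchanges only scores and colours, and the distance-$2$ colouring used for ties takes $O(\Delta^2+\log^* n)$ rounds~\cite{HKM}.

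\begin{theorem}\label{thm:greedy}
Consider a possibly randomised CONGEST algorithm that implements an admissible mechanism with the greedy dominating set allocation. There is a constant $c>0$ such that for all sufficiently large $n$ its running time is
\begin{enumerate}[noitemsep,label=(\roman*)]
\item $\Omega(\min\{2^{cW},n\}/\log^2 n)$ for $\Delta=3$ and every sufficiently large $W$, and
\item $\Omega(\min\{2^{c\Delta},n\}/\log^4 n)$ for $W=32$ and every sufficiently large degree bound $\Delta$.
\end{enumerate}
The same bounds hold if each selected node only has to estimate its critical price within a factor of $1.07$ with probability $2/3$.
\end{theorem}

We build an instance in which $N$ cheap agents each hold back one input of a circuit. If agent $i$ raised its bid, the greedy algorithm would evaluate the circuit, look up the $i$th entry of a table on the other side of a narrow cut, and bring the result back to the agent.

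\subsection{A lookup circuit}

A \emph{NOR network} is a simple directed acyclic graph in which every vertex, called a \emph{gate}, has at most three incident edges. The sources are the inputs. Any other gate has value $1$ if and only if all of its in-neighbours have value $0$. The \emph{depth} of a gate is the length of the longest directed path that ends in it.

\begin{lemma}\label{lem:circuit}
There is an integer constant $C$ such that for every $m\ge1$ and $N=2^m$ there is a NOR network $F$ with at most $CN$ gates, all of depth less than $D=Cm$, with the following properties.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item For each $i\in\{0,1\}^m$ there are two inputs $a_i,z_i$ and a sink $o_i$, each with exactly one incident edge. There are no other inputs.
\item If $a_i=1$ and $a_j=0$ for all $j\ne i$, then $o_i=z_i$.
\item The gates can be split into a side $A$ containing all $a_i$ and $o_i$, and a side $B$ containing all $z_i$, with $m+1$ crossing edges.
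\end{enumerate}
\end{lemma}

\begin{proof}
A gate with one in-edge is a negation and may have two out-edges, so two negations in series copy a value to two places. Together with two-input NOR gates, this simulates every Boolean circuit of fan-in and fan-out two with a constant factor loss in size and depth. Inserting double negations removes parallel edges and gives (a). It remains to describe such a circuit.

On side $A$, let $t_i=a_i$ for $|i|=m$, and let $t_s=t_{s0}\vee t_{s1}$ for shorter non-empty binary strings $s$. For $j=1,\dots,m$, compute $\beta_j=\bigvee_{|s|=j-1}t_{s1}$ with a balanced tree. Each $t_s$ is used at most twice. Under the assumption of (b), $\beta_j$ is the $j$th bit of $i$. Send $\beta_1,\dots,\beta_m$ to side $B$, using one edge for each.

On side $B$, let $f_i=z_i$ for $|i|=m$. For $|s|<m$, let $f_s=f_{s1}$ if $\beta_{|s|+1}=1$ and $f_s=f_{s0}$ otherwise. The $O(2^j)$ copies of $\beta_j$ that this needs are made by a balanced tree. The value of $f$ at the empty string is then $z_i$. Send it to side $A$ over one edge and copy it to all sinks $o_j$ with a balanced tree. The total size is $O(N)$ and the depth is $O(m)$.
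\end{proof}

\subsection{Simulating the circuit with the greedy algorithm}

The construction has two integer parameters $K$ and $U$. For part (i) of the theorem we take $K=1$ and $U=D$. For part (ii) we take $K=7D$ and $U=1$. The graph is defined as follows.
\begin{enumerate}[noitemsep]
\item Every gate of $F$ is a node. For each edge of $F$, add a \emph{wire}: $K$ new nodes, each adjacent to the two endpoints. The edge itself is not included.
\item For each $i$, add a \emph{probe} $v_i$ adjacent to $a_i$. Add $2K-2$ new nodes adjacent to $v_i$ and $a_i$, and a set $R_i$ of $2K$ new nodes adjacent to $v_i$ and $o_i$.
\item Every gate $g$ other than the inputs $a_i$ now has $|N^+(g)|\le3K+1$. Let $\ell$ be its depth. Attach leaves to $g$ until $|N^+(g)|=4$ in part (i), and until $|N^+(g)|=4K-\ell$ in part (ii).
\end{enumerate}
We have $|N^+(v_i)|=4K$ and $|N^+(a_i)|=3K$, and these two sets share $2K$ nodes. The graph has $O(KN)$ nodes and maximum degree $4K-1$. We add isolated nodes to reach $n$ nodes.

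For $y\in\{0,1\}^N$ we define the bids $b^y$. Each probe bids $1$ and each input $a_i$ bids $8U$. An input $z_i$ with $y_i=0$ bids $32U$. Any other gate, of depth $\ell$, bids $24U+\ell$ in part (i) and $24$ in part~(ii). All remaining nodes bid $32U$.

\begin{lemma}\label{lem:simulate}
With bids $b^y$ every probe is selected. If one probe $v_i$ changes its bid to $13U$ or $15U$, then it is selected if and only if $y_i=0$.
\end{lemma}

\begin{proof}
We measure scores in units of $U/K$. Initially a probe that bids $1$ has score at most $1/4$, and each $a_j$ has score $8/3$. A node that bids $32U$ always has score at least $8$. Every other gate starts with score $6+\ell/(4D)$ in part (i) and $24/(4-\ell/(7D))$ in part (ii). In both cases this lies in $[6,6.25]$ and is strictly increasing in the depth $\ell$. The closed neighbourhoods of the probes are disjoint, so all probes that bid $1$ are selected first. This proves the first claim.

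Now let $v_i$ bid $13U$ or $15U$, so that its initial score is at least $13/4$. After the other probes have been selected, $a_j$ and $o_j$ have score at least $8$ for all $j\ne i$. The unique minimum is $a_i$, so it is selected next. The uncovered part of $N^+(v_i)$ is then $R_i$, and the score of $v_i$ is $6.5$ or $7.5$.

Call a gate \emph{live} unless it is an input $a_j$, an input $z_j$ with $y_j=0$, or a sink $o_j$ with $j\ne i$. Apart from $v_i$ and the live gates, all nodes now have score at least $8$. The closed neighbourhood of a live gate is disjoint from those of the selected probes. It meets that of another gate only if the two are adjacent in $F$, and then it does so in their wire. Hence, as long as only gates are selected, a non-selected live gate keeps its initial score until one of its neighbours in $F$ is selected. From then on at most $3K$ of its nodes are uncovered, and its score is at least $8$.

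It follows that, before selecting anything else, the algorithm goes through the live gates in order of depth and selects each one that has no selected neighbour in $F$. Gates of equal depth are not adjacent, so ties do not matter. Out-neighbours have larger depth, so a live gate is selected in this phase exactly when none of its in-neighbours has been selected. By induction on depth, the selected live gates are those with value $1$ on the input $a_i=1$, $a_j=0$ for $j\ne i$, and $z=y$. By Lemma~\ref{lem:circuit}(b), the gate $o_i$ is selected in this phase if and only if $y_i=1$.

If $y_i=1$, all of $N^+(v_i)$ is now covered and $v_i$ is never selected. If $y_i=0$, the set $R_i$ is still uncovered. Then $v_i$ is the only node with score below $8$, and it is selected.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy}}

\begin{proof}
Run the algorithm on $b^y$. By Lemmas~\ref{lem:reveal} and~\ref{lem:simulate}, the payment of $v_i$ is at most $13U$ if $y_i=1$ and at least $15U$ if $y_i=0$. The same holds for its critical price, and $13\cdot1.07<15/1.07$. In both versions of the task the output of $v_i$ therefore determines $y_i$ with probability at least $2/3$.

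Let $V_B$ consist of the gates on side $B$, their leaves, and the wires between two such gates. All bids that depend on $y$ are in $V_B$, all probes are outside it, and $(m+1)K$ edges cross. Lemma~\ref{lem:cut} gives
\[
T=\Omega\bigl(2^m/(mK\log n)\bigr).
\]
Take the largest $m$ for which the instance respects the bounds $n$, $W$, and $\Delta$, and note that $m\le\log_2 n$. In part (i) the instance has $O(2^m)$ nodes, degree $3$, and bids at most $32Cm$. Thus $2^m=\Omega(\min\{2^{cW},n\})$ and $K=1$. In part (ii) it has $O(m2^m)$ nodes, degree less than $28Cm$, and bids at most $32$. Thus $2^m=\Omega(\min\{2^{c\Delta},n/\log n\})$ and $K=O(\log n)$.
\end{proof}

\subsection{Optimality}

Let $\Delta=3$. Once the tie-breaking colouring is known, a critical price depends only on a ball of radius $O(W)$. Such balls can be collected in $2^{O(W)}$ rounds. Alternatively, every node can learn its entire component in $O(n)$ rounds by pipelining. The critical prices can thus be computed in $\min\{2^{O(W)}+O(\log^* n),\,O(n)\}$ rounds. By part (i), the brute-force method of~\cite{HR} is optimal here up to polylogarithmic factors and the constant in the exponent.

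\section{Payments of the slot assignment mechanism}\label{sec:slots}

In the slot assignment problem of~\cite{HR}, neighbours must receive different slots, and an agent of weight $w(v)$ values a slot of rate $\rho$ at $\rho w(v)$. For $\Delta=3$ there are four slots. We number them so that $\rho_1\ge\rho_2\ge\rho_3\ge\rho_4$, and set $\rho_5=0$. The greedy mechanism handles the agents in decreasing order of bids, with ties broken independently of the bids, and gives each agent the best slot not yet taken by a neighbour. Let $\tau_j$ be the least bid with which $v$ would get slot $j$ or a better one. If $v$ gets slot $s$, it is charged Myerson's price $\sum_{j=s}^4(\rho_j-\rho_{j+1})\tau_j$.

When $\rho_2=\rho_3=\rho_4=0$ this is the independent set mechanism, whose payments are easy in the CONGEST model~\cite[Section~4]{HR}. One more useful slot changes this.

\begin{theorem}\label{thm:slots}
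Let $\Delta=3$ and $\rho_2>\rho_3$. There is a constant $c>0$ such that for all sufficiently large $n$ and $W$, computing the payments of the greedy slot assignment mechanism with probability $2/3$ requires $\Omega(\min\{2^{cW},n\}/\log^2n)$ rounds in the CONGEST model.
\end{theorem}

\begin{proof}
Take the undirected version of the network $F$ of Lemma~\ref{lem:circuit}. For each $i$ add a probe $v_i$ adjacent to $a_i$ and $o_i$, and pad with isolated nodes. In $b^y$ the probes bid $D+3$, the inputs $z_j$ with $y_j=0$ and the isolated nodes bid $1$, and every other gate of depth $\ell$ bids $D+2-\ell\ge3$. Every probe gets slot $1$.

We determine the thresholds of $v_i$. It has two neighbours, so $\tau_3=\tau_4=1$. Whichever of $v_i$ and $a_i$ is handled first precedes all of its neighbours and takes slot $1$. So $\tau_1$ depends only on the tie-breaking, and not on $y$.

Suppose that $v_i$ bids $1$. The other probes take slot $1$ and deny it to the inputs $a_j$ with $j\neq i$, while $a_i$ takes it. An input $z_j$ takes slot $1$ before its neighbour is handled if and only if $y_j=1$. Every non-input gate, except for the sinks $o_j$ with $j\ne i$, takes slot $1$ exactly when no in-neighbour has taken it before. Thus $o_i$ gets slot $1$ if $y_i=1$. If $y_i=0$, its only earlier neighbour holds slot $1$, and $o_i$ gets slot $2$. Consequently $v_i$ gets slot $2$ in the first case and slot $3$ in the second. That is, $\tau_2=1$ if $y_i=1$ and $\tau_2>1$ otherwise.

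Since $\rho_2>\rho_3$, the payment of $v_i$ at $b^y$ determines $y_i$. Apply Lemma~\ref{lem:cut} with side $B$ as $V_B$ and $\kappa=m+1$, and choose $m$ as in the proof of Theorem~\ref{thm:greedy}(i).
\end{proof}

\section{A lower bound for all admissible mechanisms}\label{sec:main}

We now drop all assumptions on the allocation rule, other than its approximation ratio. The bound holds even if non-selected agents may receive large payments.

\begin{theorem}\label{thm:main}
Fix $k\ge3$. Let $n$ be sufficiently large, let $W\ge n^2$, and let $\alpha\le n^{1/6}$ be a positive integer. Every possibly randomised $W/(8\alpha)$-admissible mechanism that computes an $\alpha$-approximation of minimum-weight distance-$k$ dominating set requires
\[
\Omega\!\left(\frac{n}{\alpha^6\log^4n}\right)
\]
rounds in the CONGEST model. This holds on a fixed graph of maximum degree $O(n^{1/h}+\alpha^2\log n)$, where $h=\lfloor(k-1)/2\rfloor$.
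\end{theorem}

In the hard instance, each of $N$ cheap \emph{providers} serves its own group of \emph{clients}. Behind a narrow cut, each provider has a \emph{substitute} that could serve the same group. All substitutes share the cut, but each of them reaches only a small part of any other group. The cost of replacing a provider is therefore governed by the bid of its own substitute.

\subsection{The construction}

Let $d=\lceil\log_2n\rceil$, let $q$ be a prime with $7\alpha^2d\le q\le14\alpha^2d$, and set
\[
N=\left\lfloor\frac{n}{2(k+1)^2q}\right\rfloor,\qquad L=\left\lfloor\frac{W}{7\alpha^2}\right\rfloor.
\]
For large $n$ we have $N=\Omega(n/q)$, $L\ge n$, and $\alpha L\ge W/(8\alpha)$. Since $N\le q^d$, we can choose distinct polynomials $f_1,\dots,f_N$ of degree less than $d$ over $\mathbb F_q$. Let $X_i=\{(t,f_i(t)):t\in\mathbb F_q\}$. Then
\begin{equation}\label{eq:design}
|X_i|=q\qquad\text{and}\qquad|X_i\cap X_j|<d\quad\text{for }i\ne j.
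\end{equation}

The \emph{core} of the graph has levels $0,\dots,k$, and each of its edges joins two consecutive levels.
\begin{enumerate}
\item Level $0$ consists of one client $e_{i,z}$ for each $i$ and each $z\in X_i$.
\item For each $i$ there is a path with one new node on each of the levels $1,\dots,k$. Its node on level $1$ is adjacent to all clients $e_{i,z}$ with $z\in X_i$. Its node on level $k$ is the provider $v_i$.
\item For each $i$ there is a substitute $u_i$ on level $k$.
\item For each point $z\in\bigcup_iX_i$ there are two trees in which all leaves have depth $h$. The leaves of the \emph{lower tree} are the clients $e_{i,z}$ with $z\in X_i$, and its root is on level $h$. The leaves of the \emph{upper tree} are the substitutes $u_i$ with $z\in X_i$, and its root is on level $k-h$. The inner nodes of both trees, including the roots, are new and have at most $\lceil N^{1/h}\rceil$ children. The two roots are joined by a new path of length $k-2h\in\{1,2\}$.
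\end{enumerate}
To each core node that is not a client we attach a \emph{tail}, a new path of length $k$. The far end of a tail is a \emph{guard}.

The core has at most $(2h+2)Nq+(k+1)N\le2(k+1)Nq$ nodes, so the graph has at most $2(k+1)^2Nq\le n$ nodes. We add isolated nodes to reach $n$. The maximum degree is $O(N^{1/h}+q)$.

\begin{lemma}\label{lem:reach}
The guards together dominate, at distance $k$, exactly the nodes that are neither clients nor isolated. The provider $v_j$ dominates the client $e_{i,z}$ if and only if $j=i$. The substitute $u_j$ dominates $e_{i,z}$ if and only if $z\in X_j$.
\end{lemma}

\begin{proof}
A guard dominates its tail, the core node to which the tail is attached, and nothing else. A path of length at most $k$ from level $k$ to level $0$ must go down one level in every step. From $v_j$ such a path follows the path of $v_j$ and can end in any client $e_{j,z}$. From $u_j$ it enters the upper tree of some $z\in X_j$, passes through the two roots of $z$, and can end in any leaf of the lower tree of $z$.
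\end{proof}

For $y\in\{0,1\}^N$ we define the bids $b^y$. Providers, guards, and isolated nodes bid $1$. The substitute $u_i$ bids $L$ if $y_i=1$ and $W$ if $y_i=0$. All other nodes bid $W$. The nodes that bid $1$ form a feasible solution that does not depend on $y$. The bits of $y$ matter only when a provider raises its bid.

\begin{lemma}\label{lem:forced}
Start from the bids $b^y$ and fix $i$.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item If $y_i=1$ and $v_i$ changes its bid to $3\alpha L$, then no $\alpha$-approximate solution contains $v_i$.
\item If $y_i=0$ and $v_i$ changes its bid to $5\alpha L$, then every $\alpha$-approximate solution contains $v_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both new bids are at most $W$. Let $S$ be the set of nodes other than $v_i$ that bid $1$. It costs at most $n\le L$. By Lemma~\ref{lem:reach} it dominates all nodes except the $q$ clients $e_{i,z}$, and none of those.

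In case (a), the set $S\cup\{u_i\}$ is feasible and costs at most $2L$. An $\alpha$-approximate solution thus costs at most $2\alpha L$, which is less than the bid of $v_i$.

In case (b), the set $S\cup\{v_i\}$ is feasible and costs at most $6\alpha L$. An $\alpha$-approximate solution thus costs at most $6\alpha^2L$. It contains no node that bids $W\ge7\alpha^2L$, and in particular it does not contain $u_i$. Suppose that it does not contain $v_i$ either. Then the $q$ clients $e_{i,z}$ are all dominated by substitutes $u_j$ with $j\ne i$. By Lemma~\ref{lem:reach} and~\eqref{eq:design}, each of these dominates fewer than $d$ of them. The solution therefore costs at least $(q/d)L\ge7\alpha^2L$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The mechanism is $\alpha L$-admissible. Fix $y$ and $i$, and consider the modified bids of Lemma~\ref{lem:forced}. With probability at least $2/3$, the random bits are such that the mechanism returns an $\alpha$-approximate solution for the modified bids. For any such random bits, Lemmas~\ref{lem:reveal} and~\ref{lem:forced} bound the payment for the \emph{original} bids:
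\[
p_{v_i}(b^y)\le3\alpha L+\alpha L=4\alpha L\quad\text{if }y_i=1,\qquad\qquad p_{v_i}(b^y)\ge5\alpha L\quad\text{if }y_i=0.
\]
So on input $b^y$ the output of $v_i$ determines $y_i$ with probability at least $2/3$.

Let $V_B$ consist of the upper trees, including the substitutes, and the tails attached to them. All bids that depend on $y$ are in $V_B$, and all providers are outside it. The only edges leaving $V_B$ are at the roots of the upper trees, one for each point $z$. Hence $\kappa\le q^2$, and Lemma~\ref{lem:cut} gives
\[
T=\Omega\!\left(\frac{N}{q^2\log n}\right)=\Omega\!\left(\frac{n}{q^3\log n}\right)=\Omega\!\left(\frac{n}{\alpha^6\log^4n}\right). \qedhere
\]
\end{proof}

\section{Fast mechanisms under weaker requirements}\label{sec:upper}

It remains to show that the allocation alone is easy. The same algorithm shows that Theorem~\ref{thm:main} is tight up to polylogarithmic factors when $\alpha$ is polylogarithmic and at least a large multiple of $\log n$, and that none of the three requirements can be dropped.

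\begin{theorem}\label{thm:upper}
Fix $k\ge1$ and let $\Delta\ge2$. There is a randomised $O(\log^3n)$-round CONGEST algorithm that always computes a distance-$k$ dominating set, has expected cost $O(\log\Delta)\cdot\OPT$, and is monotone for every fixing of its random bits. The same approximation guarantee is achieved by
\begin{enumerate}[noitemsep,label=(\alph*)]
\item an admissible mechanism that takes $O(\log^3n)$ rounds in the LOCAL model and $O(n\log^3n)$ rounds in the CONGEST model,
\end{enumerate}
and by each of the following in $O(\log^3n)$ rounds in the CONGEST model:
\begin{enumerate}[noitemsep,label=(\alph*),start=2]
\item a $W$-admissible mechanism,
\item a mechanism that is admissible except that it is not individually rational,
\item a mechanism that is admissible except that it is only truthful in expectation.
\end{enumerate}
\end{theorem}

\subsection{Algorithm}

Let $B(v)$ be the ball of radius $k$ around $v$, let $r(v)$ be the current number of undominated nodes in it, and let $m=\lceil\log_2n\rceil$.

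\begin{lemma}\label{lem:estimate}
In $O(\log n)$ rounds every node $v$ can compute an integer $\hat r(v)\ge0$ that is zero if and only if $r(v)=0$. It satisfies $r(v)\le\hat r(v)\le8r(v)$ with probability at least $1-n^{-\gamma}$, for any desired constant~$\gamma$.
\end{lemma}

\begin{proof}
For each $\ell=0,\dots,m+2$ perform $\Theta(\log n)$ independent trials, in which every undominated node marks itself with probability $2^{-\ell}$. By forwarding bitwise ORs for $k$ hops, each $v$ learns in which trials $B(v)$ contains no mark. There are $O(\log^2n)$ trials, so this takes $O(\log n)$ rounds. The trials with $\ell=0$ tell whether $r(v)=0$. If $r(v)>0$, let $\hat r(v)=2^\ell$ for the least $\ell$ such that at least half of its trials have no mark in $B(v)$, taking $\ell=m+2$ if there is none. A trial has no mark with probability at most $\exp(-1)$ if $2^\ell\le r(v)$, and with probability at least $3/4$ if $2^\ell\ge4r(v)$. The claim follows from a Chernoff bound and a union bound over $\ell$.
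\end{proof}

The algorithm has one \emph{stage} for each price $\theta=2^{-m},2^{-m+1},\dots,2^{\lceil\log_2W\rceil}$, in this order. A stage consists of steps $j=0,\dots,m$, and step $j$ is as follows.
\begin{enumerate}[noitemsep]
\item Run Lemma~\ref{lem:estimate} with fresh random bits. Let $\tilde r(v)$ be the smallest estimate that $v$ has obtained so far in the whole execution.
\item Each node $v$ independently, with probability $2^{j-m}$, receives the \emph{offer} $\theta\tilde r(v)$. If $v$ is not yet selected and $b(v)$ is at most the offer, then $v$ accepts and is selected.
\item The selected nodes flood one bit for $k$ hops, so that each node learns whether it is dominated.
\end{enumerate}
There are $O(\log^2n)$ steps, so the running time is $O(\log^3n)$. A node that is undominated at the start of the very last step has $\tilde r(v)\ge1$. It receives an offer of at least $W$ and accepts it. Thus the output is always feasible.

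\begin{lemma}\label{lem:approx}
The expected cost is $O(\log\Delta)\cdot\OPT$.
\end{lemma}

\begin{proof}
We analyse an idealised execution in which every estimate outside $[r(v),8r(v)]$ is replaced by $r(v)$. For large $\gamma$ it differs from the real execution with probability at most $1/(nW)$, which changes the expected cost by at most $1\le\OPT$. As $r(v)$ never increases, the idealised execution has $r(v)\le\tilde r(v)\le8r(v)$ whenever offers are made.

For a node $u$, let $\theta_u$ be the price of the stage in which $u$ becomes dominated. Let $Z_u$ be the number of nodes of $B(u)$ selected in the step in which this happens. A node $v$ selected at price $\theta$ has $b(v)\le8\theta r(v)$, so the total cost is at most $8\sum_u\theta_uZ_u$.

We first show that $\E[\theta_uZ_u]\le4\E[\theta_u]$. Fix $u$ and a stage $\theta$. Call a non-selected node $v$ a \emph{candidate} if $b(v)\le\theta\tilde r(v)$. During the stage the set of candidates only shrinks. If $u$ is undominated at the start of step $j$, let $\mu_j$ be $2^{j-m}$ times the number of candidates in $B(u)$ just before the offers of that step. Otherwise let $\mu_j=0$. Let $\pi_j$ be the probability that $u$ becomes dominated in step $j$ of this stage. Given the history before the offers, an undominated $u$ remains undominated with probability at most $\exp(-\mu_j)$. Hence $\pi_j\ge\E[1-\exp(-\mu_j)]$. Since $\mu_0\le1$, this gives $\E[\mu_0]\le2\pi_0$. Moreover, $\mu_{j+1}\le2\mu_j$, and $\mu_{j+1}=0$ once $u$ is dominated. Therefore
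\[
\E[\mu_{j+1}]\le2\E[\mu_j\exp(-\mu_j)]\le2\E[1-\exp(-\mu_j)]\le2\pi_j.
\]
It follows that $\E[Z_u\mathbf 1_{\theta_u=\theta}]=\sum_j\E[\mu_j]\le4\Pr[\theta_u=\theta]$. Multiplying by $\theta$ and summing over the stages proves the claim.

Next fix any node $v$. For every price $\theta$, at most $2b(v)/\theta$ nodes $u\in B(v)$ have $\theta_u\ge\theta$. For the first stage this holds because $n\le1/\theta$. For a later stage, consider the last step of stage $\theta/2$, in which every node receives an offer. Either $v$ is selected by the end of this step and all of $B(v)$ is dominated, or $b(v)>(\theta/2)r(v)$, as required. Thus the $t$th largest value $\theta_u$ in $B(v)$ is at most $2b(v)/t$, and
\[
\sum_{u\in B(v)}\theta_u\le2b(v)\bigl(1+\ln|B(v)|\bigr)\le2b(v)\bigl(1+k\ln(\Delta+1)\bigr).
\]
The balls around the nodes of an optimal solution cover $V$. The expected cost of the idealised execution is therefore at most $64(1+k\ln(\Delta+1))\OPT$.
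\end{proof}

\subsection{Computing the payments}

The critical prices of the selected nodes are hard to find, but those of the other nodes are free.

\begin{lemma}\label{lem:losers}
For every fixing of the random bits the algorithm is monotone, and every non-selected node knows its critical price at the end of the execution.
\end{lemma}

\begin{proof}
Fix the random bits and $b_{-v}$. Consider the \emph{refusal run} of $v$, in which $v$ declines all offers, and let $\sigma$ be the largest offer that $v$ receives in it. For any bid of $v$, the real execution agrees with the refusal run until $v$ accepts an offer. So $v$ is selected if and only if $b(v)\le\sigma$, and $b^*(v)=\min\{W,\lfloor\sigma\rfloor\}$. If $v$ is not selected, the real execution is the refusal run and $v$ has seen $\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The claims about the algorithm are proved above. Let $x_v$ denote its allocation.

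(a) Pay $b^*(v)x_v$. In the LOCAL model each node collects the bids and random bits within distance $O(\log^3n)$ and simulates its refusal run, as in~\cite[Section~3]{HR}. In the CONGEST model, number the nodes of each component along a spanning tree in $O(n)$ rounds. Then execute the refusal runs one after another, all with the same random bits.

(b) Add $W-b^*(v)$ to the payment in (a). This term is non-negative and does not depend on the bid of $v$, so the mechanism remains truthful and individually rational. A selected node now receives $W$. A non-selected node receives $W-b^*(v)\le W$, which it knows by Lemma~\ref{lem:losers}.

(c) Add $-b^*(v)$ to the payment in (a) instead, which again preserves truthfulness. A selected node receives $0$ and a non-selected node receives $-b^*(v)\le0$.

(d) Let $\delta=1/(nW)$. After the algorithm has stopped, each node independently wins a lottery with probability $\delta$. A node that does not win keeps its allocation $x_v$ and receives $Wx_v$. A node that wins is selected and receives
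\[
W+\frac{1-\delta}{\delta}\,(1-x_v)\bigl(W-b^*(v)\bigr).
\]
Each node can compute this by Lemma~\ref{lem:losers}. Only selected nodes are paid, and they receive at least $W$. The solution remains feasible, and its expected cost grows by at most $\delta nW=1\le\OPT$. In expectation over the lottery, the utility of $v$ is $\delta(W-w(v))$ plus $1-\delta$ times its utility in (b). This is maximised by bidding $w(v)$.
\end{proof}

\end{document}
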